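\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[textwidth=170mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{The logarithmic factor in high dimensional binary regression:\\ oracle inequalities and worst-design minimax rates\\ for every continuous monotone link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary regression with a known continuous nondecreasing link $F$, without any bound on the regression function or any condition on the design. We attach to $F$ an explicit quantity $N_F(u)$ which measures how sharply it bends. For $3\le d\le n$, the minimax squared Hellinger risk of a $d$-dimensional linear model, maximized over designs, equals
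$$\min\Big\{\kappa_F,\ \frac dn\log\big(eN_F(n/d)\big)\Big\}$$
up to universal constants, where $\kappa_F$ is the squared Hellinger diameter of the range of $F$. This rate is $d/n$ for the logit, probit and Cauchy links. It is $(d/n)\log(e+\eta n/d)$ for logistic responses misclassified with known probability $\eta\le1/4$. Intermediate orders also occur. The upper bound comes from a non asymptotic oracle inequality for selecting groups in a dictionary, which also gives the worst-design rate under group sparsity. The estimator is not computationally efficient.
\end{abstract}

\section*{Introduction}
Studies of disease risk often relate a binary outcome to many more predictors than there are patients. The predictors may come in groups, such as the levels of a factor. Some outcomes are nearly certain, and some may have been recorded wrongly. A model covering these situations is
\begin{equation}\label{model}
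\P(Y_i=1)=F(f_0(z_i)),\qquad i=1,\dots,n,
\end{equation}
with independent $Y_i\in\{0,1\}$, deterministic $z_i$, a known link $F$ and an unknown function $f_0$. Logistic regression corresponds to $F(t)=e^t/(1+e^t)$. Probit regression and models with misclassified responses \cite{HAS} correspond to other links. The function $f_0$ is approximated by a sparse combination $f_\beta=\sum_j\beta_j\phi_j$ of the elements of a dictionary $\{\phi_1,\dots,\phi_p\}$.

An oracle inequality compares an estimator with the best such approximation, up to a remainder. In Gaussian linear regression, fitting $d$ given coefficients costs $d/n$, whatever the design and the size of the coefficients. We ask what it costs in Model~(\ref{model}) when, likewise, nothing is assumed about either.

\medskip\noindent
\textbf{Previously known results.}
For the logit link, Kwemou \cite{K} proved oracle inequalities for the Lasso and Group Lasso with a non linear $f_0$, following van de Geer \cite{vdG} and Bach \cite{Bach}. His fast rates require a restricted eigenvalue condition and bounds on $f_0$ and on the candidates $f_\beta$, and the constants are exponential in the bound on $f_0$. He removes these bounds only for linear $f_0$, under a weighted eigenvalue condition and a restriction on the sparsity. He also discusses whether the gain due to grouping, established in \cite{LPGT} for Gaussian noise, persists for binary responses. The minimax results of Abramovich and Grinshtein \cite{AG} also keep the probabilities away from $0$ and $1$.

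Without such assumptions, a logarithm appears. Using $\rho$-estimators \cite{BBS,BB}, Baraud and Chen \cite{BC} obtained a squared Hellinger risk of order $(d/n)\log(en/d)$, through a Vapnik--Chervonenkis (VC) argument that applies to any monotone link. Massart and N\'ed\'elec \cite{MN} showed that a logarithm is necessary for half-spaces under bounded label noise; see also \cite{ZH}. Chardon, Pathak and Zhivotovskiy \cite{CPZ} showed that the logistic log-likelihood ratio has worst-case order $d\log(en/d)$ for $d\ge3$. We know of no published result that determines, for a general link, how much of this logarithm an estimator has to pay.

\medskip
In this paper we determine it for every continuous nondecreasing link, in squared Hellinger loss and for the worst design. The answer depends on a condition involving only three points of the graph of $F$. We first prove an oracle inequality that holds for all designs and all response probabilities (Theorem~\ref{th:oracle}). We then show that its remainder is optimal for each link separately, up to universal constants, as soon as at least three coefficients are active and the remainder is below the trivial bound (Theorem~\ref{th:minimax}). The main tool is a local entropy bound for monotone images of a linear space (Lemma~\ref{l:entropy}), which replaces the VC bound.

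Section~\ref{s:fixed} contains these results and their application to particular links. Section~\ref{s:random} treats random designs. The proofs are in Section~\ref{s:proofs} and the Appendix.

\medskip\noindent
\textbf{Definitions and notations}\\
Throughout, $F:\R\to[0,1]$ is continuous, nondecreasing and not constant. The letters $c,C$ denote positive universal constants, which may change from line to line. The symbol $\asymp$ means equality up to such constants.

Let $X=(\phi_j(z_i))_{i,j}$, and let $G_1,\dots,G_g$ be a partition of $\{1,\dots,p\}$. For $\beta\in\R^p$, let $J(\beta)$ be the set of groups on which $\beta$ does not vanish. Put $d(\beta)=\sum_{l\in J(\beta)}|G_l|$ and $F_\beta=(F(f_\beta(z_i)))_{i\le n}$. The vector of true probabilities $\P(Y_i=1)$ is denoted by $\pi$. For $a,b\in[0,1]$ set
$$v(a)=a(1-a),\qquad h^2(a,b)=\tfrac12\big(\sqrt a-\sqrt b\big)^2+\tfrac12\big(\sqrt{1-a}-\sqrt{1-b}\big)^2 .$$
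For vectors, $H^2(a,b)=\sum_ih^2(a_i,b_i)$. Finally $\kappa_F=\sup_{t,t'}h^2(F(t),F(t'))$.

Let $N\ge1$ and $u>0$. An \emph{$(N,u)$-bend} of $F$ is a strictly increasing or strictly decreasing triple $(t_0,t_1,t_2)$ such that, with $\Delta=|F(t_2)-F(t_1)|$ and $v_1=v(F(t_1))$,
\begin{equation}\label{bend}
|t_2-t_1|\le\frac{|t_1-t_0|}N,\qquad |F(t_1)-F(t_0)|\le\frac\Delta N,\qquad 0<\Delta\le\frac{v_1}2,\qquad \frac{\Delta^2}{v_1}\ge\frac Nu .
\end{equation}
The first two conditions say that $F$ is nearly flat on a long interval and then moves by $\Delta$ on a short one. The third says that the response is noisy at the scale of this move. The fourth says that $u/N$ observations begin to detect the move. We define
$$N_F(u)=\sup\big(\{1\}\cup\{N:\ F\text{ has an }(N,u)\text{-bend}\}\big),\qquad \Psi(d)=d\log\big(eN_F(n/d)\big),$$
with $\Psi(0)=0$.

The function $N_F$ is nondecreasing and $N_F(u)\le\max(1,u)$. For $1\le\lambda\le N$, an $(N,\lambda u)$-bend is an $(N/\lambda,u)$-bend. Hence $N_F(\lambda u)\le\lambda N_F(u)$ for all $\lambda\geq 1$. It follows that $\Psi$ is subadditive and nondecreasing, and that $\Psi(d)\ge d$.

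\section{Group selection for the binary regression model}\label{s:fixed}
\subsection{Estimation procedure}
For $a,b\in[0,1]$ let $\omega(a,b)=(b-a)/v\big(\frac{a+b}2\big)$, with $\omega(a,a)=0$. Two vectors $q,q'\in[0,1]^n$ are compared by
$$T(q,q')=\sum_{i=1}^n\omega(q_i,q_i')\Big(Y_i-\frac{q_i+q_i'}2\Big)=-T(q',q).$$
Up to normalization, this is the robust test statistic studied in \cite{Suresh}. With $\Lambda(s)=s\log(eg/s)$ and $\Lambda(0)=0$, define
$$D(\beta)=\Psi(d(\beta))+\Lambda(|J(\beta)|),\qquad 
\Upsilon(\beta)=\sup_{\beta'\in\mathbb Q^p}\big\{T(F_\beta,F_{\beta'})-K D(\beta')\big\}+KD(\beta).$$
Here $K$ is a universal constant fixed in Section~\ref{s:p1}. The estimator $\hat\beta$ is the first element, in a fixed enumeration of $\mathbb Q^p$, that satisfies
\begin{equation}\label{est}
\Upsilon(\hat\beta)\le\inf_{\beta\in\mathbb Q^p}\Upsilon(\beta)+1 .
\end{equation}
This scheme is the penalized $\rho$-estimation of \cite{BBS,BB}. Our contribution is the penalty and its analysis. Groups of size one give ordinary variable selection.

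\subsection{Oracle inequalities}
\begin{theorem}\label{th:oracle}
Let $F$ be continuous and nondecreasing. For every design, dictionary and partition, every $\pi\in[0,1]^n$ and every $x>0$, with probability at least $1-2e^{-x}$,
$$H^2(\pi,F_{\hat\beta})+D(\hat\beta)\le C\inf_{\beta\in\R^p}\Big\{H^2(\pi,F_\beta)+d(\beta)\log\Big(eN_F\Big(\frac n{d(\beta)}\Big)\Big)+\Lambda(|J(\beta)|)\Big\}+C(1+x).$$
\end{theorem}
The middle term is zero for $\beta=0$. The constant $C$ does not depend on the link, and Model~(\ref{model}) need not hold. The term $D(\hat\beta)$ on the left controls the sparsity of the estimator.

\begin{rmk}
For the logit link, $2H^2(\pi,F_\beta)/n$ is at most the excess logistic risk of $f_\beta$. Under the boundedness assumptions of \cite{K}, these two losses and the empirical $L_2$ loss are equivalent, up to factors depending on the bounds. Theorem~\ref{th:oracle} needs neither these assumptions nor an eigenvalue condition. In exchange, it bounds the Hellinger loss, its leading constant is not close to one, and (\ref{est}) is not a convex program.
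\end{rmk}

\subsection{Special case: $f_0$ linear}
Suppose that all $g$ groups have size $m$, and that $\pi=F_\beta$ with at most $s$ active groups. The worst-design minimax risk is
$$\mathcal R_F(n,g,m,s)=\sup_{X\in\R^{n\times gm}}\ \inf_{\hat\pi}\ \sup_{|J(\beta)|\le s}\ \frac1n\E_\beta H^2(F_\beta,\hat\pi),$$
where $\hat\pi$ ranges over all estimators with values in $[0,1]^n$. The case $g=s=1$, $m=d$ is the $d$-dimensional linear model. Its risk is denoted by $\mathcal R_F(n,d)$.

\begin{theorem}\label{th:minimax}
Let $F$ be continuous, nondecreasing and not constant. If $1\le s\le g$ and $3\le sm\le n$, then
$$\mathcal R_F(n,g,m,s)\asymp\min\Big\{\kappa_F,\ \frac{sm}n\log\Big(eN_F\Big(\frac n{sm}\Big)\Big)+\frac sn\log\frac{eg}s\Big\}.$$
In particular, for $3\le d\le n$,
\begin{equation}\label{main}
\mathcal R_F(n,d)\asymp\min\Big\{\kappa_F,\ \frac dn\log\big(eN_F(n/d)\big)\Big\}.
\end{equation}
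\end{theorem}
Rescaling the columns of $X$ does not change the model. The lower bound therefore holds for dictionaries bounded by one. Formula (\ref{main}) gives the following dichotomy at once.

\begin{corollary}
For such a link, exactly one of the following holds.
\begin{enumerate}
\item[A-)] $N_F$ is bounded, and $\mathcal R_F(n,d)\le C_Fd/n$ for all $3\le d\le n$, with $C_F$ depending only on $F$.
\item[B-)] $N_F$ is unbounded, and $n\mathcal R_F(n,3)\to\infty$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Particular links}
\begin{proposition}\label{p:links}
\begin{enumerate}
\item[A-)] Let $F$ be differentiable on $\{0<F<1\}$. Suppose that, for some $A\ge1$, we have $F'(t)\le AF'(t')$ whenever $F(t)/F(t')$ and $(1-F(t))/(1-F(t'))$ both lie in $[1/3,3]$. Then $N_F\le\sqrt A$. In particular $N_F$ is bounded for the logit, probit, complementary log-log, Cauchy and clipped linear links, and for each Student link.
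\item[B-)] Let $F(t)=\eta_0+(1-\eta_0-\eta_1)e^t/(1+e^t)$, where $\eta_0,\eta_1\ge0$ and $\eta=\max(\eta_0,\eta_1)\le1/4$. Then $\eta u/32\le N_F(u)\le\max(4,2\eta u)$. Hence, for $3\le d\le n$,
$$\mathcal R_F(n,d)\asymp\frac dn\log\Big(e+\frac{\eta n}d\Big).$$
\item[C-)] Let $F(t)=\frac12+\frac12\,\mathrm{sign}(t)e^{-1/|t|}$. Then, for $3\le d\le n$,
$$\mathcal R_F(n,d)\asymp\frac dn\log\log\Big(e^e+\frac nd\Big).$$
\end{enumerate}
\end{proposition}
Part B describes the whole transition between the parametric rate and the logarithm of \cite{MN}. The logarithm starts to grow when the number $\eta n$ of misclassified responses exceeds the number of parameters. The link of part C is infinitely differentiable and strictly increasing, with limits $0$ and $1$. These properties therefore do not ensure the rate $d/n$.

\begin{rmk}[The gain due to grouping]
Consider rates below $\kappa_F$. For the logit link, $n$ times the rate is $sm+s\log(eg/s)$. If one only knows that $sm$ of the $gm$ coefficients are nonzero, it is $sm\log(eg/s)$. The Gaussian gain thus persists with unbounded functions. With a fixed $\eta>0$ in part B, both quantities acquire the term $sm\log(en/(sm))$. The worst-design gain then disappears when $g/s$ is at most a fixed power of $n/(sm)$.
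\end{rmk}

\section{Random design}\label{s:random}
\subsection{Estimation procedure}
Let $(Z_i,Y_i)_{i\le3n}$ be independent and identically distributed. The law $\mu$ of $Z_i$ is unknown, and $\pi(z)=\P(Y_i=1\mid Z_i=z)$. Compute (\ref{est}) on three disjoint subsamples of size $n$. Let $\tilde\pi(z)$ be the median of the three fitted probabilities at $z$. This is the real-valued form of the majority of three of \cite{AHLZ,RZ}. In general $\tilde\pi$ is not of the form $F\circ f_\beta$.

\subsection{Oracle inequalities}
\begin{theorem}\label{th:random}
Let $F$ be continuous and nondecreasing. For every $\mu$, every measurable $\pi$, every measurable dictionary and every partition,
$$\E\int h^2(\pi,\tilde\pi)\,d\mu\le C\inf_{\beta\in\R^p}\Big\{\int h^2(\pi,F\circ f_\beta)\,d\mu+\frac{D(\beta)+1}n\Big\}.$$
Under the assumptions of Theorem~\ref{th:minimax}, the minimax risk for this loss, maximized over $\mu$ and the dictionary, has the order stated there.
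\end{theorem}

\section{Conclusion}
For a known continuous monotone link, the worst-design Hellinger cost of fitting $d\ge3$ unbounded coefficients is governed by the sharpest bend that $n/d$ observations can resolve. The same quantity gives the remainder of an oracle inequality for group selection, with a fixed or a random design. Our results do not cover discontinuous or unknown links, the Kullback--Leibler loss, or efficient computation.

\section{Proofs of main results}\label{s:proofs}
\subsection{Proof of Theorem~\ref{th:oracle}}\label{s:p1}
We use the following lemma, proved in the Appendix.
\begin{lemma}\label{l:dev}
Let $\theta\in\R^n$, let $d\ge1$, and let $V\subset\R^n$ be a linear space of dimension at most $d$. Put $q_i=F(\theta_i)$ and $q_i^\xi=F(\theta_i+\xi_i)$. For $x>0$, with probability at least $1-e^{-x}$,
$$\sup_{\xi\in V}\big\{T(q,q^\xi)+\tfrac12H^2(q,q^\xi)\big\}\le C\big(\Psi(d)+H^2(\pi,q)+x\big).$$
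\end{lemma}
Fix $\bar\beta\in\mathbb Q^p$ and put $B=H^2(\pi,F_{\bar\beta})+x$. For each set of groups $J$, apply the lemma with $\theta=X\bar\beta$, with $V$ spanned by the columns of the groups in $J\cup J(\bar\beta)$, and with $x+2\Lambda(|J|)$ in place of $x$. If there are no such columns, there is nothing to bound. We have
$$\sum_Je^{-2\Lambda(|J|)}\le\sum_{s\ge0}e^{-s}\le2.$$
Since $\Psi$ is subadditive and nondecreasing, there is a universal $C_0\ge1$ such that, with probability at least $1-2e^{-x}$, for all $\beta$,
\begin{equation}\label{event}
T(F_{\bar\beta},F_\beta)+\tfrac12H^2(F_{\bar\beta},F_\beta)\le C_0\big(D(\beta)+D(\bar\beta)+B\big).
\end{equation}
Take $K=2C_0$. On this event, $\Upsilon(\bar\beta)\le3C_0D(\bar\beta)+C_0B$. Choosing $\beta'=\bar\beta$ in $\Upsilon(\hat\beta)$, and using the antisymmetry of $T$ and (\ref{event}), we get
$$\Upsilon(\hat\beta)\ge\tfrac12H^2(F_{\bar\beta},F_{\hat\beta})+C_0D(\hat\beta)-3C_0D(\bar\beta)-C_0B.$$
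By (\ref{est}),
$$\tfrac12H^2(F_{\bar\beta},F_{\hat\beta})+C_0D(\hat\beta)\le6C_0D(\bar\beta)+2C_0B+1.$$
Now apply the triangle inequality for $H$, and choose $\bar\beta$ within $1$ of the infimum in the theorem. It can be taken rational because $F$ is continuous. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:minimax}}\label{s:p2}
The constant estimator $F(0)$ has risk at most $\kappa_F$. The other upper bound follows by integrating Theorem~\ref{th:oracle}, since $\Psi$ and $\Lambda$ are nondecreasing.

For the lower bounds we use designs made of disjoint blocks of rows, with independent priors on the blocks. The Bayes risks of the blocks then add up. Unused rows and columns are zero. Put $d=sm$. The first $s$ groups provide $d$ unrestricted columns.

\medskip\noindent\textbf{Step 1: two-point blocks.}
Let $1\le k\le n$ and $r=\lfloor n/k\rfloor$. By continuity there are $t,t'$ with
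$$\delta:=h^2(F(t),F(t'))=\min\{\kappa_F/2,\,1/(4r)\}.$$
Suppose that the model contains all $2^k$ predictors equal to $t$ or to $t'$ on each of $k$ blocks of $r$ rows. On one block, the losses of any estimate under the two hypotheses add up to at least $r\delta/2$. The Hellinger affinity of the two laws is $(1-\delta)^r\ge1-r\delta\ge3/4$. By Lemma~\ref{l:testing}, the Bayes risk of the block is at least $\frac14r\delta\cdot\frac12(\frac34)^2\ge r\delta/16$. Hence
\begin{equation}\label{cube}
n\mathcal R_F\ge c\min(n\kappa_F,k).
\end{equation}
Taking the indicators of the blocks as columns proves (\ref{cube}) with $k=d$.

\medskip\noindent\textbf{Step 2: a bend hides a spike.}
Let $u=n/d$. If $N_F(u)\le512$, Step 1 gives $n\mathcal R_F\ge c\min(n\kappa_F,\Psi(d))$. Otherwise take an $(N,u)$-bend with $N\ge N_F(u)/2$, and put
$$M=\lfloor\sqrt N\rfloor\ge16,\qquad r=\Big\lfloor\frac{v_1\log M}{8\Delta^2}\Big\rfloor .$$
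Since $v_1/\Delta^2\ge16$, we have $r\ge v_1\log M/(16\Delta^2)$. The last condition of (\ref{bend}) gives $Mr\le u$.

A block consists of sites $l=1,\dots,M$, each repeated $r$ times, and of the three columns $1,l,l^2$. (Polynomial designs are also used in \cite{CPZ}.) There is room for $\lfloor d/3\rfloor$ blocks. In each block, draw $j$ uniformly from $\{1,\dots,M\}$ and use the predictor
$$P_j(l)=t_2-(t_2-t_1)(l-j)^2 .$$
Then $P_j(j)=t_2$. For $l\ne j$, the first condition of (\ref{bend}) places $P_j(l)$ between $t_0$ and $t_1$. Thus $F(P_j(l))$ differs from $F(t_1)$ by $\Delta$ if $l=j$, and by at most $\Delta/N$ otherwise.

Bound the Kullback--Leibler divergence by the chi-square divergence. The divergence from hypothesis $j$ to the product law with constant probability $F(t_1)$ is then at most
$$r\frac{\Delta^2}{v_1}\Big(1+\frac M{N^2}\Big)\le\frac14\log M .$$
By Lemma~\ref{l:testing}, every test of $j$ errs with probability at least $1/2$.

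For $j'\ne j$, the value $F(t_1)$ lies between $F(P_j(j))$ and $F(P_{j'}(j))$. By (\ref{e1}) below, the two hypotheses are therefore separated, in $H^2$, by at least
$$r\,h^2(F(t_1),F(t_2))\ge\frac{r\Delta^2}{8(v_1+\Delta/2)}\ge\frac{r\Delta^2}{10v_1}\ge\frac{\log M}{160}.$$
Rounding an estimate to the nearest hypothesis shows that each block has Bayes risk at least $c\log M$. So in both cases
\begin{equation}\label{lb2}
n\mathcal R_F\ge c\min(n\kappa_F,\Psi(d)).
\end{equation}

\noindent\textbf{Step 3: the choice of the groups.}
If $g<2s$, then $\Lambda(s)\le2\Psi(d)$ and (\ref{lb2}) suffices. Otherwise let $k_0=\min\{\lfloor\log_2(g/s)\rfloor,\lfloor n/s\rfloor\}\ge1$. Take $k=sk_0$ blocks as in Step 1, and divide them into $s$ families of $k_0$ blocks. Give each family $2^{k_0}$ groups. The first columns of these groups list all the patterns of $t$ and $t'$ on the family, and vanish outside it. Every predictor of Step 1 is then a sum of $s$ columns. Hence (\ref{cube}) gives $n\mathcal R_F\ge c\min(n\kappa_F,\Lambda(s))$. Together with (\ref{lb2}), this proves the theorem. $\blacksquare$

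\subsection{Proof of Proposition~\ref{p:links}}
Consider an $(N,u)$-bend. Between $t_0$ and $t_2$ we have $|F-F(t_1)|\le v_1/2$. So $F/F(t_1)$ and $(1-F)/(1-F(t_1))$ lie in $[1/2,3/2]$ on this segment. When $F$ is differentiable there, the mean value theorem gives $t$ between $t_1$ and $t_2$, and $t'$ between $t_0$ and $t_1$, such that
\begin{equation}\label{mvt}
F'(t)=\Delta/|t_2-t_1|>0,\qquad F'(t)\ge N^2F'(t').
\end{equation}

A-) The first claim follows from (\ref{mvt}). Put $a=\min(F,1-F)$. For each listed link, on each of the sets $\{0<F\le1/2\}$ and $\{1/2\le F<1\}$, the derivative $F'$ is comparable to $a^\alpha\log^\gamma(e/a)$ for some fixed $\alpha,\gamma$. The assumption follows.

B-) Here $F'$ is proportional to $(F-\eta_0)(1-\eta_1-F)$. If $v_1\ge8\eta$, each factor varies by a ratio of at most $4$ on the segment, so $N\le4$ by (\ref{mvt}). If $v_1<8\eta$, then $N\le u\Delta^2/v_1\le uv_1/4\le2\eta u$.

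For the lower bound, assume by symmetry that $\eta=\eta_0$, and that $N=\eta u/32\ge1$. Put $\Delta=\eta/4$, and define $t_1,t_2$ by $F(t_1)=\eta+\Delta/N$ and $F(t_2)=F(t_1)+\Delta$. Then $\eta/2\le v_1\le2\eta$, and (\ref{bend}) holds when $t_0$ is sufficiently negative. Since $\kappa_F\ge h^2(1/4,3/4)$, the rate follows from (\ref{main}).

C-) It suffices to show $\frac12\sqrt{\log u}\le N_F(u)\le C\log^2u$ for large $u$. Put $y=\frac14\log u$, $N=\sqrt y$, and
$$(t_0,t_1,t_2)=\big(0,\ 1/(y+\log 2N),\ 1/y\big).$$
Then $(t_2-t_1)/t_1=\log(2N)/y$, $F(t_1)-F(t_0)=e^{-y}/(4N)$ and $e^{-y}/4\le\Delta\le e^{-y}/2$. So (\ref{bend}) holds for large $u$.

Conversely, consider any $(N,u)$-bend. If $F(t_1)\notin[1/4,3/4]$, then $|F-1/2|\ge1/8$ on the segment. There $F'\asymp\min(F,1-F)^2$, so $N\le C$ by (\ref{mvt}). Otherwise the segment lies in a fixed compact set. Then $\ell=|t_2-t_1|\le C/N$ and $\Delta\ge c/\sqrt u$. The point $t$ of (\ref{mvt}) has $F'(t)\ge c/\sqrt u$, whence $|t|\ge c/\log u$. On bounded sets, $|(\log F')'(a)|\le C/a^2$ for $a\ne0$. If $N\ge C\log^2u$ with $C$ large enough, it follows that $F'\ge F'(t)/2$ within distance $2\ell$ of $t$. This gives $|F(t_1)-F(t_0)|\ge\Delta/2$, which contradicts (\ref{bend}). $\blacksquare$

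\subsection{Proof of Theorem~\ref{th:random}}
We adapt the argument of \cite{AHLZ}. Let $\lambda$ be the product of $\mu$ and the uniform law on $[0,1]$. Set
$$A_\beta=\{(z,t):h^2(\pi(z),F(f_\beta(z)))>t\},\qquad M=1+\inf_\beta\{n\lambda(A_\beta)+D(\beta)\}.$$
Thus $\lambda(A_\beta)$ is the loss of $\beta$. Attach independent uniform variables $U_i$ to the first subsample, and let $n_\beta$ count the $i\le n$ with $(Z_i,U_i)\in A_\beta$. Theorem~\ref{th:oracle}, applied conditionally on the design and then integrated, gives $\E[n_{\hat\beta}+D(\hat\beta)]\le CM$.

Fix a measurable set $B$, a number $\rho\in(0,1]$, and a set of groups $J$ containing $d$ coefficients. The relation $(z,t)\notin A_\beta$ says that $f_\beta(z)$ belongs to a closed interval determined by $(z,t)$. By Lemma~\ref{l:vc} and Sauer's lemma, the sets $A_\beta$ with $J(\beta)=J$ have at most
$$\Big(\sum_{j\le d}\binom kj\Big)^2\le\rho^{-2d}(1+3\rho)^k$$
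traces on $k$ points. The number of points of a sample of size $2n$ that fall in $B$ is binomial. So the expected number of traces of the sets $A_\beta\cap B$ is at most $\rho^{-2d}e^{6\rho n\lambda(B)}$.

Lemma~\ref{l:rel} and a union bound over $J$ show that, with probability at least $1-8e^{-x}$, for all rational $\beta$,
$$n\lambda(A_\beta\cap B)\le2n_\beta+4\big\{2d(\beta)\log(1/\rho)+6\rho n\lambda(B)+2\Lambda(|J(\beta)|)+x\big\}.$$
Put $\gamma(w)=\P(w\in A_{\hat\beta})$. Taking $\beta=\hat\beta$ and integrating gives
$$n\int_B\gamma\,d\lambda\le24\rho n\lambda(B)+CM\log(e/\rho).$$
For $k\ge1$, choose $B=B_k=\{2^{-k}<\gamma\le2^{1-k}\}$ and $\rho=2^{-k}/48$. We get $n\lambda(B_k)\le CMk2^k$, and therefore $n\int\gamma^2d\lambda\le CM$.

If the median lies outside an interval, so do two of the three values. By independence, the risk of $\tilde\pi$ is at most $3\int\gamma^2d\lambda\le CM/n$. This proves the oracle inequality. With the constant estimator, it also gives the minimax upper bound.

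For the lower bound, take the designs of Section~\ref{s:p2}. Give mass $r/(3n)$ to each site that was repeated $r$ times, a block of Step 1 being one site. Put the remaining mass on a point where the dictionary vanishes. The loss on these sites is divided by $3$. Given the design, the blocks are still independent, and each site is observed a number $r'$ of times with $\E r'=r$. In Step 1, $\E(1-r'\delta)_+^2\ge(3/4)^2$ by Jensen's inequality. In Step 2, the Fano bound is affine in the counts $r'$. Both bounds are therefore unchanged after averaging over the design. $\blacksquare$

\section{Appendix}
The proof of Lemma~\ref{l:dev} has two parts. We first bound the local entropy of a monotone image of a linear space, under a weak growth condition. We then show that the absence of bends gives this condition.

The entropy bound smooths each point over a random polytope. The random choice of constraints and the leave-one-out count are inspired by the sampling arguments of \cite{CS,Cohen}. The comparison with a single reference law is in the PAC-Bayesian style of \cite{Catoni}.

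\begin{lemma}\label{l:vol}
Let $K_0$ be a symmetric convex body in $\R^d$, and let $a_1,\dots,a_n$ be linear forms. Let $K=K_0\cap\bigcap_j\{|a_j|\le1\}$, and let $K^i$ be defined in the same way without the constraint $j=i$. Then, with $|\cdot|$ denoting volume,
$$\sum_{i=1}^n\Big(1-\frac{|K|}{|K^i|}\Big)\le d .$$
\end{lemma}

\begin{lemma}\label{l:entropy}
Let $V\subset\R^n$ be a linear space of dimension at most $d$, with $d\ge1$. Let $\varphi_1,\dots,\varphi_n$ be continuous nondecreasing functions vanishing at $0$, and write $\varphi(\xi)=(\varphi_i(\xi_i))_i$. Let $L\ge2$, $\sigma_i\ge0$ and $S=\sum_i\sigma_i^2$. Assume that, for every $i$, every compact interval $I\ni0$ and every $b$ within distance $|I|/L$ of $I$,
\begin{equation}\label{growth}
|\varphi_i(b)|\le L\big(\sup_I|\varphi_i|+\sigma_i\big).
\end{equation}
Let $r>0$ and $0<\epsilon\le1$. Then every $\epsilon\sqrt r$-separated subset of $\{\varphi(\xi):\xi\in V,\ \|\varphi(\xi)\|_2^2\le r\}$ has cardinality $M$ satisfying
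$$\log M\le Cd\,\log(e/\epsilon)\,\log\big(L(e+S/r)\big).$$
\end{lemma}

\begin{lemma}\label{l:offset}
Under the assumptions of Lemma~\ref{l:entropy}, let $\epsilon_i$ be independent uniform signs, and put
$$U=\sup_{\xi\in V}\sum_i\big\{\epsilon_i\varphi_i(\xi_i)-\varphi_i(\xi_i)^2/81\big\}.$$
There is a universal $\lambda_0>0$ such that $\log\E e^{\lambda U}\le C\lambda d\log(L(e+S/d))$ for $0<\lambda\le\lambda_0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{l:vol}}
Let $p_i(b)$ be the fraction of the volume of $K^i$ on which $|a_i|>b$. Put $p_i=p_i(1)=1-|K|/|K^i|<1$, and discard the indices with $p_i=0$. By symmetry and Pr\'ekopa's theorem (marginals of log-concave functions are log-concave \cite{Prekopa}), $p_i(\cdot)$ is log-concave on $[0,\infty)$. Since $p_i(0)=1$, we have $p_i(b)\le p_i^{\,b}$ for $b\ge1$.

For $b>1$, the sets $K^i\cap\{1<|a_i|\le b\}$ are disjoint and contained in $(bK)\setminus K$. Dividing their volumes by $|K|$ gives
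$$\sum_i\frac{p_i-p_i^{\,b}}{1-p_i}\le b^d-1.$$
Divide by $b-1$ and let $b\downarrow1$. We get $\sum_ip_i\log(1/p_i)/(1-p_i)\le d$. The result follows from $\log(1/p_i)\ge1-p_i$. $\blacksquare$

\subsection{Proof of Lemma~\ref{l:entropy}}
We may assume that $V\ne\{0\}$ and that the separated set is finite, say $\{\varphi(\xi):\xi\in\Xi\}$ with $|\Xi|=M$. Let $K_0$ be a centered ball of $V$ containing $\Xi$. For $t>0$, let $\ell_i(t)\in(0,\infty]$ be the length of the closed interval $\{a:\varphi_i(a)^2\le t\}$. For $\tau\in(0,\infty)^n$, define the symmetric convex body
$$K(\tau)=\{\zeta\in K_0:|\zeta_i|\le\ell_i(\tau_i)\text{ for all }i\}.$$
Let $E_1,\dots,E_n$ be independent exponential variables with rate $\alpha=d/r$. Let $\nu$ be the law of a uniform point of $2K(E)$. It is the same for all $\xi\in\Xi$.

\medskip\noindent\textbf{Step 1: smoothing a point.}
Fix $\xi\in\Xi$. Put $y_i=\varphi_i(\xi_i)^2$ and $\tau_i=y_i+E_i$. Given $\tau$, draw $Z$ uniformly in $K(\tau)$. Let $\nu_\xi$ be the law of $\tilde\xi=\xi+Z/L$.

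The density of $\tau$ with respect to the law of $E$ is at most $\exp(\alpha\sum_iy_i)\le e^d$. The interval $\{a:\varphi_i(a)^2\le\tau_i\}$ contains $0$ and $\xi_i$, so $\xi\in K(\tau)$. Hence $\xi+K(\tau)/L\subset2K(\tau)$, and the ratio of the volumes of these two bodies is at most $(2L)^d$. Therefore
\begin{equation}\label{dom}
\nu_\xi\le(2eL)^d\,\nu .
\end{equation}

\noindent\textbf{Step 2: the smoothed point has a small image.}
Let $e_i$ be the length of the interval $\{t>0:|Z_i|>\ell_i(y_i+t)\}$. Condition on $(E_j)_{j\ne i}$, and let $K^i$ be $K(\tau)$ without its $i$th constraint. Let $p_i(t)$ be the fraction of $K^i$ on which $|\zeta_i|>\ell_i(y_i+t)$.

Given $E_i$ as well, the probability that $|Z_i|>\ell_i(y_i+t)$ is zero if $E_i\le t$. Otherwise it equals
$$\frac{p_i(t)-p_i(E_i)}{1-p_i(E_i)}\le p_i(t).$$
Integrating over $E_i$ and $t$, and then over the other variables, we obtain
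$$\E e_i\le\E\int_0^\infty e^{-\alpha t}p_i(t)\,dt=\frac1\alpha\,\E\,p_i(E_i)=\frac1\alpha\,\E\Big(1-\frac{|K(\tau)|}{|K^i|}\Big).$$
Lemma~\ref{l:vol} now gives $\E\sum_ie_i\le d/\alpha=r$.

For $t>e_i$, the interval $\{a:\varphi_i(a)^2\le y_i+t\}$ has a compact subinterval which contains $0$ and $\xi_i$ and has length at least $|Z_i|$. Apply (\ref{growth}) to this subinterval and let $t\downarrow e_i$. This gives $|\varphi_i(\tilde\xi_i)|\le L(\sqrt{y_i+e_i}+\sigma_i)$. Consequently
\begin{equation}\label{small}
\E\|\varphi(\tilde\xi)\|_2^2\le2L^2(2r+S).
\end{equation}

\noindent\textbf{Step 3: a common envelope.}
The variable $Z_i$ is symmetric, and $\varphi_i$ is nondecreasing with $\varphi_i(0)=0$. Hence $|\varphi_i(\tilde\xi_i)|\ge|\varphi_i(\xi_i)|$ with probability at least $1/2$.

Let $k=\lceil\log_2(64/\epsilon^2)\rceil$. Draw $\tilde\xi^1,\dots,\tilde\xi^k$ independently from $\nu_\xi$, and put $w_i=\max_j|\varphi_i(\tilde\xi^j_i)|$. Then $\E\sum_iy_i\mathbf 1\{y_i>w_i^2\}\le2^{-k}r$. By (\ref{small}) and Markov's inequality, with probability at least $1/2$,
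\begin{equation}\label{good}
\|w\|_2^2\le R^2:=8kL^2(2r+S)\qquad\text{and}\qquad\sum_iy_i\mathbf 1\{y_i>w_i^2\}\le\frac{\epsilon^2r}{16}.
\end{equation}
By (\ref{dom}), the same event has probability at least $\frac12(2eL)^{-kd}$ when the $k$ points are drawn from $\nu$. This holds for each $\xi\in\Xi$. Averaging over $\Xi$, we find one vector $w$ for which (\ref{good}) holds for at least $\frac12M(2eL)^{-kd}$ elements of $\Xi$.

For these elements, truncate $\varphi_i(\xi_i)$ to $[-w_i,w_i]$. Each vector moves by at most $\epsilon\sqrt r/4$, so the truncated vectors are $\epsilon\sqrt r/2$-separated. By Lemma~\ref{l:vc}, there are at most $(CR/(\epsilon\sqrt r))^{Cd}$ of them. Thus
$$\log M\le\log2+kd\log(2eL)+Cd\log\frac{CR}{\epsilon\sqrt r}.$$
Since $k\le C\log(e/\epsilon)$, the lemma follows. $\blacksquare$

\subsection{Proof of Lemma~\ref{l:offset}}
Put $Q=d\log(L(e+S/d))\ge d$, and let $r\ge d$ and $x>0$. By Lemmas~\ref{l:entropy} and \ref{l:dudley}, with probability at least $1-2e^{-x}$,
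$$\sum_i\epsilon_i\varphi_i(\xi_i)\le C\sqrt{r(Q+x)}\qquad\text{whenever }\xi\in V\text{ and }\|\varphi(\xi)\|_2^2\le r .$$
Use this for each integer $j\ge0$, with $r=r_j=2^j(Q+x)$ and with $x+j$ in place of $x$. For each $\xi$, take the smallest $j$ such that $\|\varphi(\xi)\|_2^2\le r_j$. With probability at least $1-4e^{-x}$, we get
$$U\le(Q+x)\sup_{j\ge0}\Big\{C\sqrt{2^j(1+j)}-\frac{2^{j-1}-1}{81}\Big\}\le C(Q+x).$$
Integration gives $\E e^{\lambda_0U}\le e^{CQ}$ for a universal $\lambda_0>0$. Jensen's inequality gives the result for $\lambda\le\lambda_0$. $\blacksquare$

\subsection{Proof of Lemma~\ref{l:dev}}
\textbf{Step 1: elementary inequalities.}
Let $a,b\in[0,1]$. Put $\omega=\omega(a,b)$, $\chi=(b-a)\omega$ and $h=h(a,b)$. For $a\ne b$,
$$\omega=2\frac{b-a}{b+a}+2\frac{(1-a)-(1-b)}{(1-a)+(1-b)} .$$
So $\omega$ is nondecreasing in $b$ and $|\omega|\le4$. Use $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$, the same inequality for $1-a$ and $1-b$, and the fact that $v$ is concave and $1$-Lipschitz. This gives
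\begin{equation}\label{e1}
4h^2\le\chi\le8h^2,\qquad \frac{v(a)}2\le v\Big(\frac{a+b}2\Big)\le v(a)+\frac{|b-a|}2 .
\end{equation}
In particular $(b-a)^2\le8h^2(v(a)+|b-a|/2)$. We deduce that
\begin{equation}\label{e2}
\omega^2v(a)\le2\chi,\qquad|b-a|\le h\sqrt{8v(a)}+4h^2,\qquad v(b)\le2v(a)+6h^2 .
\end{equation}
If $v(a)>0$, (\ref{e1}) also gives
\begin{equation}\label{e3}
\tfrac23\min\{1,|b-a|/v(a)\}\le|\omega|\le4\min\{1,|b-a|/v(a)\}.
\end{equation}

\noindent\textbf{Step 2: symmetrization.}
Write $\omega_i=\omega(q_i,q_i^\xi)$, $\chi_i=(q_i^\xi-q_i)\omega_i$, $v_i=v(q_i)$, $h_i=h(\pi_i,q_i)$ and $\varepsilon_i=Y_i-\pi_i$. Then
$$T(q,q^\xi)=\sum_i\big\{\omega_i\varepsilon_i+\omega_i(\pi_i-q_i)-\chi_i/2\big\}.$$
By (\ref{e2}) and $|\omega_i|\le4$,
$$|\omega_i(\pi_i-q_i)|\le4h_i\sqrt{\chi_i}+16h_i^2\le\chi_i/8+48h_i^2,\qquad\omega_i^2v(\pi_i)\le4\chi_i+96h_i^2 .$$
Since $\frac12H^2(q,q^\xi)\le\sum_i\chi_i/8$, the supremum in the lemma is at most $U_0+54H^2(\pi,q)$, where
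$$U_0=\sup_{\xi\in V}\sum_i\big\{\omega_i\varepsilon_i-\omega_i^2v(\pi_i)/16\big\}.$$

We symmetrize while keeping the quadratic term, as in \cite{LRS}. Let $Y'$ be an independent copy of $Y$, with centered coordinates $\varepsilon_i'$. The $i$th summand of $U_0$ is the expectation over $Y'$ of
\begin{equation}\label{ghost}
\omega_i(\varepsilon_i-\varepsilon_i')+\frac{\omega_i^2}{32}(\varepsilon_i^2-\varepsilon_i'^2)-\frac{\omega_i^2}{32}(\varepsilon_i^2+\varepsilon_i'^2)
=(Y_i-Y_i')\varphi_i(\xi_i)-\frac{\omega_i^2}{32}(\varepsilon_i^2+\varepsilon_i'^2),
\end{equation}
where $\varphi_i(\xi_i)=\omega_i+(1-2\pi_i)\omega_i^2/32$. The function $\varphi_i$ is nondecreasing, vanishes at $0$, and satisfies $\frac78|\omega_i|\le|\varphi_i|\le\frac98|\omega_i|$. It is continuous if $v_i>0$.

Let $\mathcal I=\{i:Y_i\ne Y_i'\}$. Outside $\mathcal I$, the quantity (\ref{ghost}) is nonpositive. On $\mathcal I$ we have $\varepsilon_i^2+\varepsilon_i'^2\ge1/2$. Hence $U_0\le\E[U_1\mid Y]$, where
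$$U_1=\sup_{\xi\in V}\sum_{i\in\mathcal I}\big\{(Y_i-Y_i')\varphi_i(\xi_i)-\varphi_i(\xi_i)^2/81\big\}.$$
Given $\mathcal I$, the variables $Y_i-Y_i'$, $i\in\mathcal I$, are independent uniform signs.

\medskip\noindent\textbf{Step 3: the growth condition.}
Put $u=n/d$ and $N=2N_F(u)$, so that $F$ has no $(N,u)$-bend. Fix $i$ with $v_i>0$, and set
$$\gamma(a)=\min\Big\{1,\frac{|F(\theta_i+a)-q_i|}{v_i}\Big\},\qquad\sigma_i=\min\Big\{1,\sqrt{\frac N{uv_i}}\Big\}.$$
By (\ref{e3}), $\gamma/2\le|\varphi_i|\le5\gamma$.

Let $I\ni0$ be a compact interval, and let $b\notin I$ be within distance $|I|/N$ of $I$. Put $\bar\gamma=\sup_I\gamma$ and $\rho=2N\bar\gamma+2\sigma_i$. We claim that $\gamma(b)\le4\rho$.

This is clear if $\rho>1/4$, so assume $\rho\le1/4$. Let $t_0,t_1$ be the endpoints of $\theta_i+I$, with $t_1$ the one nearer to $\theta_i+b$. On this interval $|F-q_i|\le\bar\gamma v_i\le v_i/16$. So $v_*=v(F(t_1))$ lies in $[v_i/2,2v_i]$.

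Suppose that $|F(\theta_i+b)-F(t_1)|\ge\rho v_i$. By continuity, some $t_2$ between $t_1$ and $\theta_i+b$ has $\Delta=|F(t_2)-F(t_1)|=\rho v_i$. Then $|t_2-t_1|\le|t_1-t_0|/N$. Moreover, since $\sigma_i<1$,
$$|F(t_1)-F(t_0)|\le2\bar\gamma v_i\le\frac\Delta N,\qquad0<\Delta\le\frac{v_*}2,\qquad\frac{\Delta^2}{v_*}\ge2\sigma_i^2v_i\ge\frac Nu .$$
This is an $(N,u)$-bend, which is impossible. Therefore $\gamma(b)\le\rho+\bar\gamma\le4\rho$, as claimed.

It follows that $|\varphi_i(b)|\le80N\sup_I|\varphi_i|+40\sigma_i$. So (\ref{growth}) holds with $L=80N$.

\medskip\noindent\textbf{Step 4: conclusion.}
Let $w_i=\min\{1,1/(uv_i)\}$, with $w_i=1$ if $v_i=0$, and let $W=\sum_{i\in\mathcal I}w_i$. The indices of $\mathcal I$ with $v_i=0$ contribute at most $5W$ to $U_1$. For the other indices of $\mathcal I$, we have $S=\sum\sigma_i^2\le NW$. Hence
$$d\log\big(L(e+S/d)\big)\le d\log(80eN^2)+W\le C\Psi(d)+W.$$
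Apply Lemma~\ref{l:offset} to these indices, conditionally on $\mathcal I$. For a small enough universal $\lambda>0$,
$$\E[e^{\lambda U_1}\mid\mathcal I]\le\exp\big(C\Psi(d)+W\big).$$
The variable $W$ is a sum of independent variables with values in $[0,1]$, so $\E e^W\le e^{2\E W}$. By (\ref{e2}),
$$\E W=\sum_i2v(\pi_i)w_i\le\sum_i(4v_iw_i+12h_i^2)\le4d+12H^2(\pi,q).$$
Jensen's inequality gives $\E e^{\lambda U_0}\le\E e^{\lambda U_1}\le\exp\{C(\Psi(d)+H^2(\pi,q))\}$. Markov's inequality completes the proof. $\blacksquare$

\subsection{Classical inequalities}
\begin{lemma}[VC bounds]\label{l:vc}
Let $V$ be a space of real functions of dimension at most $d$, and let $b$ be a fixed function with values in $[-\infty,\infty]$. The sets $\{\xi>b\}$, $\xi\in V$, form a class of VC dimension at most $d$.

Suppose further that $V\subset\R^n$ and $d\ge1$. Let $g_i$ be continuous and nondecreasing, with $|g_i|\le w_i$ and $\|w\|_2\le R$. For $0<\delta\le R$, every $\delta$-separated subset of $\{(g_i(\xi_i))_i:\xi\in V\}$ has at most $(CR/\delta)^{Cd}$ elements.
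\end{lemma}
The first statement is in \cite[Section 4.2]{Dudley}. It shows that the second class is VC-subgraph, so \cite[Theorem 2.6.7]{VW} applies.

\begin{lemma}[Dudley's inequality {\cite[Theorem 8.1.6]{Vershynin}}]\label{l:dudley}
Let $A\subset\R^n$ contain $0$ and lie in the centered ball of radius $R$. Let $\mathcal N(\delta)$ be its Euclidean covering numbers, and let $\epsilon_i$ be independent uniform signs. With probability at least $1-2e^{-x}$,
$$\sup_{a\in A}\sum_i\epsilon_ia_i\le C\int_0^R\sqrt{\log\mathcal N(\delta)}\,d\delta+CR\sqrt x .$$
\end{lemma}

\begin{lemma}[Relative deviations {\cite{CGM}}]\label{l:rel}
Let $\mathcal A$ be a countable class of measurable sets, and let $\lambda_n$ be the empirical measure of $n$ independent points with law $\lambda$. Let $\Gamma$ be the expected number of traces of $\mathcal A$ on $2n$ such points. With probability at least $1-4\Gamma e^{-n\epsilon^2/4}$, all $A\in\mathcal A$ satisfy $\lambda(A)-\lambda_n(A)\le\epsilon\sqrt{\lambda(A)}$, and hence $\lambda(A)\le2\lambda_n(A)+\epsilon^2$.
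\end{lemma}

\begin{lemma}[Le Cam's and Fano's inequalities {\cite[Chapter 2]{Tsybakov}}]\label{l:testing}
Two laws on a finite set satisfy $\sum\min(P,P')\ge\frac12(\sum\sqrt{PP'})^2$. If $j$ is uniform on $\{1,\dots,M\}$ and the observation has law $P_j$, then for any law $Q$, every test of $j$ errs with probability at least
$$1-\frac{M^{-1}\sum_j\mathrm{KL}(P_j,Q)+\log2}{\log M}.$$
\end{lemma}

\end{document}
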